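# Nested Feedback and the Optimal Number of Measurements for Stochastic Root-Finding With an Unknown Jacobian

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive stochastic approximation eventually finds a root as accurately as if the Jacobian were known. This paper determines, up to absolute constants, how many measurements that takes. The $p$ equations are measured with independent, identically distributed Gaussian noise at points in a ball of radius $r$. The root lies in the concentric ball of radius $r/2$, and the Jacobian is nonsingular and satisfies an affine-invariant Lipschitz condition with a small absolute constant. No symmetry, stability, or bound on the condition number is assumed. Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of the efficient asymptotic covariance matrix $V$, and let $N=p+r^{-2}\sum_i i\lambda_i$. With fewer than a constant times $N$ measurements, every procedure has worst-case error of order $r$, even if it knows $V$ and the equations are affine. Conversely, if $\operatorname{tr}V\ge r^2/p$, an algorithm that knows its budget $n$ but neither the Jacobian nor the noise covariance attains mean-squared error $(1+o(1))\operatorname{tr}V/n$ as $n/N\to\infty$, uniformly in the dimension. The algorithm applies simultaneous perturbations through nested feedback loops built from earlier Jacobian estimates.**

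***Index Terms*—Adaptive estimation, Jacobian matrix, minimax lower bound, root-finding, sample complexity, simultaneous perturbation.**

## I. Introduction

Stochastic approximation (SA) is the standard way of solving $g(\theta)=0$ when $g:\mathbb R^p\to\mathbb R^p$ can be measured only with noise. Let $\theta^*$ be the root, $H=g'(\theta^*)$ the Jacobian, and $\Sigma$ the noise covariance. If $H$ is known, a stochastic Newton recursion has asymptotic error covariance $V/n$ after $n$ measurements, where
$$V=H^{-1}\Sigma H^{-T}.$$
Under Gaussian noise this is the best possible.

When $H$ is unknown, Ruppert [16] and Wei [20] estimate it by finite differences, and Spall [17] estimates it by simultaneous perturbations. Spall [18] improves the latter estimate through feedback and optimal weighting. As he observes, these refinements leave the limit distribution of the root estimate unchanged. Their purpose is to make the limit relevant sooner, and the evidence that they do so is numerical. The question behind that work is therefore a finite-sample one: how many measurements does it cost not to know the Jacobian?

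This paper answers the question for Gaussian noise, in a ball of radius $r$ on which the Jacobian varies by a small fixed relative amount (conditions C.1–C.3 below). If $\lambda_1\ge\cdots\ge\lambda_p\ge 0$ are the eigenvalues of $V$, the cost is of the order of
$$N=p+\frac1{r^2}\sum_{i=1}^p i\,\lambda_i. \tag{1.1}$$
Theorem 2 shows that, below a constant times $N$ measurements, no procedure improves on the center of the ball by more than a constant factor in the worst case. Theorem 1 gives an algorithm that is nearly efficient once $n$ is a large multiple of $N$, provided $\operatorname{tr}V\ge r^2/p$. Under that proviso, the number of measurements needed for a root-mean-squared error $\varepsilon$, with $\varepsilon/r$ small, is of the order of
$$p+\sum_{i=1}^p\Big(\frac{i}{r^2}+\frac1{\varepsilon^2}\Big)\lambda_i. \tag{1.2}$$
The bounds match for each individual $V$, with no logarithmic factors and no condition numbers.

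Finite-sample theory is available when more is known or more can be measured. Iterate averaging [15] and its non-asymptotic refinements [13] require $-H$ to be stable. The near-optimal methods in [6] and [21] require $g$ to be monotone, and the stochastic Gauss–Newton method in [25] samples the Jacobian directly. The closest lower bound is that of Dereziński, Epperly, and Meyer [7] (see also [10]), who show that order $p$ exact products with an orthogonal matrix are needed to solve a linear system without the transpose. This accounts for the first term of (1.1), but not for the noise term. In gradient-free minimization, Zhu [24] shapes perturbations with a Hessian estimate, and Yu *et al.* [22] obtain Hessian-dependent optimal rates for quadratic losses. We know of no earlier result giving either bound for the noise term in (1.1).

The algorithm combines several established ideas: successive elimination of equations [5], inverse regression [12], multiple time scales [3], internal model control [8], the small-gain principle [23], and averaging [15]. The main difficulty is that the number of nested loops is unbounded, so even a constant loss per loop would destroy (1.1). The lower bound rests on a quantity that adaptive sampling cannot reduce on average until the data begin to reveal the sign of $\det H$.

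Section II presents the algorithm and Sections III–V analyze it. Section VI proves the lower bound, and Section VII draws the consequences. Standard results are collected in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $^+$ is the pseudoinverse, and $c,C$ are positive absolute constants that may change from line to line.

## II. Problem Setting and the Nested Feedback Algorithm

### A. Conditions

Let $\mathcal B=\{\theta:\|\theta\|\le r\}$. A *procedure* chooses points $\theta_s\in\mathcal B$ sequentially, possibly at random, and observes $Y_s=g(\theta_s)+e_s$. After at most $n$ measurements it returns $\hat\theta$. With $\delta>0$ a small absolute constant, we assume the following.

**C.1:** $g$ is continuously differentiable on $\mathcal B$ and has a root with $\|\theta^*\|\le r/2$, and $H=g'(\theta^*)$ is nonsingular.

**C.2:** $\|H^{-1}(g'(\theta)-H)\|\le\delta\|\theta-\theta^*\|/r$ on $\mathcal B$.

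**C.3:** The $e_s$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\succeq0$.

Condition C.2 is the usual affine-invariant hypothesis for local convergence of Newton's method, with a small constant. By rescaling $\theta$, we take $r=1$ in the algorithm and in all proofs.

### B. Virtual Measurements

It is convenient to allow points outside $\mathcal B$. For $\alpha=\|\theta\|>1$, define $g(\theta)=\alpha g(\theta/\alpha)-(\alpha-1)g(0)$. Averaging $\lceil2\alpha^2\rceil$ measurements at each of $\theta/\alpha$ and $0$ gives this value with a noise covariance that is a known fraction of $\Sigma$. Adding a suitable multiple of the difference of two more measurements at $0$ makes the covariance exactly $\Sigma$.

Thus a *virtual measurement* is available at every $\theta\in\mathbb R^p$, at a cost of at most $1+32\|\theta-\theta^*\|^2$ real ones. It satisfies
$$H^{-1}Y_s=\theta_s-\theta^*+f(\theta_s)+\xi_s, \tag{2.1}$$
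where the $\xi_s$ are independent $N(0,V)$ and $f(\theta)=H^{-1}g(\theta)-(\theta-\theta^*)$.

On $\mathcal B$, C.2 gives $\|f'\|\le3\delta/2$ and $\|f(\theta)\|\le\delta\|\theta-\theta^*\|^2/2$. Outside $\mathcal B$, we have $f(\theta)=f(0)+\alpha[f(\theta/\alpha)-f(0)]$, whose radial and tangential derivatives have norm at most $3\delta/2$. Hence, on all of $\mathbb R^p$,
$$f\text{ is }3\delta\text{-Lipschitz},\qquad \|f(\theta)\|\le6\delta\|\theta-\theta^*\|^2. \tag{2.2}$$
The algorithm uses virtual measurements. It returns $0$ if it runs out of real measurements or if one of its steps is undefined.

### C. The Feedback Loops

Let $Q$ and $M$ be large absolute integers, and put $t_k=(2Q)^{k+1}$ for $k\ge-1$. The algorithm first runs identification stages $k=0,1,\dots$. At the start of stage $k$ it has a dimension $d_k$, a $p\times d_k$ matrix $U_k$ with orthonormal columns, and a $p\times p$ matrix $\Pi_k$. Informally, $U_k$ spans the input directions that are still unresolved, and $\Pi_k$ extracts the corresponding part of a measurement. Initially $d_0=p$ and $U_0=\Pi_0=I$. Stage $k$ produces the next triple and two further matrices, $B_k$ and $L_k$.

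For a lag $\ell\ge2$, define strictly causal scalar filters by the transfer functions
$$q_\ell(z)=\frac1{1+\ell(z-1)},\qquad \phi_\ell=4q_\ell^3-3q_\ell^4.$$
Thus $q_\ell$ is exponential smoothing with gain $1/\ell$. On the unit circle, put $\sigma=|z-1|$ and $\beta=\ell\sigma$. From $|q_\ell|^{-2}=1+\ell(\ell-1)\sigma^2$ and $1-\phi_\ell=(1-q_\ell)^2(1+2q_\ell+3q_\ell^2)$,
$$|\phi_\ell|\le C\min(1,\beta^{-3}),\qquad |1-\phi_\ell|\le C\min(1,\beta^2). \tag{2.3}$$

For $\ell\ge t_{k-1}$, the *controller* $\mathcal C_k(\ell)$ accepts a command sequence $u_k$ in $\mathbb R^{d_k}$. Starting from rest, it generates the input sequence $\theta=u_0$ by the parallel recursions
$$u_j=\phi_{\ell_j}\big[u_j-B_j\Pi_jY-L_j(U_{j+1}^T\theta-u_{j+1})\big],\qquad \ell_j=\ell/Q^{k-1-j}, \tag{2.4}$$
for $0\le j<k$. Because the filters are strictly causal, each input depends only on earlier measurements.

### D. The Per-Stage Jacobian Estimate

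Write $d=d_k$ and $t=t_k$. One *run* of stage $k$ draws a simultaneous perturbation $\Delta\sim N(0,I/d)$ and operates $\mathcal C_k(t_{k-1})$ for $s=0,\dots,t-1$ with the constant command $\Delta$. It records the weighted averages $\bar\theta$ and $\bar Y$, with weights $\omega_s\propto s^2(t-s)^2$ that sum to one.

The stage performs $m=\lceil M(d+\log^+(n/t))\rceil$ independent pairs of runs. Take the within-pair differences of $\Delta$, of $\Pi_k\bar Y$, and of $\bar\theta$, and multiply them by $\sqrt{d/(2m)}$. These form the $m$ columns of matrices $\mathsf D$, $\mathsf Y$, and $\mathsf T$, respectively. Put
$$\hat H_k=\mathsf Y\mathsf D^T,\qquad \hat R=\mathsf D\mathsf Y^+\mathsf Y\mathsf D^T.$$
Here $\hat H_k$ is a simultaneous perturbation estimate of the Jacobian of the unresolved equations. The symmetric $d\times d$ matrix $\hat R$ measures how well each perturbation direction can be recovered from the measurements.

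Let $d^\circ$ be the number of eigenvalues of $\hat R$ below $1/2$. Set $d_{k+1}=0$ if $d^\circ=0$, and otherwise set $d_{k+1}=\max\{d^\circ,\lfloor d/(4Q)\rfloor\}$. Let the columns of $L_k$ be orthonormal eigenvectors for the $d_{k+1}$ smallest eigenvalues of $\hat R$. Define
$$P=I-L_kL_k^T,\qquad B_k=(P\hat R)^+\mathsf D\mathsf Y^+,\qquad \Pi_{k+1}=(I-\hat H_kB_k)\Pi_k, \tag{2.5}$$
and let $U_{k+1}$ be the orthonormal polar factor of $\mathsf T\mathsf D^TL_k$. Note that $PB_k=B_k$ and $B_k\hat H_k=P$. Identification ends when $d_{k+1}=0$; matrices with no columns contribute zero to all formulas.

### E. The Weighted Estimate of the Root

Let $k$ be the last stage and $t=t_k$. The controller $\mathcal C_{k+1}$ has no command. Given a large integer $\rho$, let $n'=(1-4/\rho)n$, and let $J\ge0$ be the largest integer with $\rho^{J+3}t\le n'$. For $0\le j\le J$, put
$$\ell^{(j)}=\rho^j\lfloor n'/\rho^{J+2}\rfloor,\qquad h_j=\rho^2\ell^{(j)}.$$
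These choices give
$$\rho t\le\ell^{(0)}\le\rho^2t,\qquad h_J\ge(1-5/\rho)n,\qquad \textstyle\sum_jh_j\le(1-3/\rho)n. \tag{2.6}$$

Start from $\hat\theta^{(0)}=0$. Epoch $j$ operates $\mathcal C_{k+1}(\ell^{(j)})$ from rest for $h_j$ steps, measuring at $\hat\theta^{(j)}+\theta_s$. These points are averaged with weights $\omega$ equal to the convolution of the uniform distributions on $\{0,\dots,\ell^{(j)}-1\}$ and $\{0,\dots,h_j-\ell^{(j)}\}$. The projection of the average onto the ball of radius $1/2$ is $\hat\theta^{(j+1)}$. The algorithm returns $\hat\theta=\hat\theta^{(J+1)}$.

## III. Error in the Feedback Loops

Put $\tau_k=t_k/d_k$ when $d_k\ge1$, and $\tau_{-1}=\tau_0/(2Q)$. The rule for $d_k$ gives $2Q\le\tau_k/\tau_{k-1}\le16Q^2$. Errors at stage $k$ are measured in the norm $|w|_k=\|(I+V/\tau_k)^{-1/2}w\|$, which discounts the noisy directions. It satisfies
$$|w|_{k-1}\le|w|_k\le4Q|w|_{k-1},\qquad |w|_k\le\|w\|,\qquad |V^{1/2}w|_k\le\sqrt{\tau_k}\,\|w\|. \tag{3.1}$$

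Let $\gamma>0$ be a small absolute constant. Call level $k$ *aligned* if there is a $p\times d_k$ matrix $K_k$ with
$$U_k^TK_k=I,\qquad\|K_k-U_k\|\le\gamma,\qquad \operatorname{range}\Pi_k\subseteq\operatorname{range}HK_k. \tag{3.2}$$
Level $0$ is aligned, with $K_0=I$. Given that level $k$ is aligned, call stage $k$ *accurate* if level $k+1$ is aligned and $A=B_kHK_k$ satisfies, for all vectors $w$ and $v$,
$$\|A+L_kU_{k+1}^TK_k-I\|\le\gamma,\qquad \|AU_k^Tw\|\le3|w|_k,\qquad |H^{-1}\hat H_kv|_k\le12\|v\|. \tag{3.3}$$

Connect $\mathcal C_k(\ell)$, with command $u=u_k$, to the linear system $Y=Hy$, $y=\theta+w$, where $w$ is an arbitrary disturbance. Define $x$ by $\Pi_kY=HK_kx$, and put
$$a=U_k^T\theta-u,\qquad b=y-K_kx,\qquad E_k=I-K_kU_k^T.$$
Thus $a$ is the error in following the command, and $b$ is the residual in the equations already resolved. Direct substitution gives
$$x=u+a+U_k^T(w-b),\qquad \theta=K_k(u+a)-E_k(w-b). \tag{3.4}$$

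The point of the next lemma is that its constants do not depend on the number of loops.

***Lemma 1:*** There are absolute constants $C_0,C_1,C_2$ such that the following holds when $\gamma$ is small enough and $Q$ is large enough given $\gamma$. Suppose stages $0,\dots,k-1$ are accurate and $\ell\ge t_{k-1}$. Then the closed loop is stable. At each point of the unit circle, its responses to inputs $(u,w)$ satisfy
$$\|\theta\|\le C_0\nu,\qquad \|a\|+|b|_{k-1}\le C_1(\ell\sigma)^2\nu,\qquad \nu=\|u\|+|w|_{k-1}. \tag{3.5}$$
If $\mathcal T$ is the map from $w$ to $\theta$, then
$$E\|(\mathcal T\xi)_s\|^2\le C_2\,t_{k-1}/\ell\quad\text{for all }s. \tag{3.6}$$
Further,
$$\|E_kw\|\le C_0|w|_{k-1},\qquad\text{and}\qquad \|E_kw\|\le3|w|_k\ \text{ if }d_k\ge1. \tag{3.7}$$

*Proof: Part (i): Derivation of (3.7) from (3.5).* At $z=1$ with $u=0$, (3.5) gives $a=0$ and $b=0$. Hence $\theta=-E_kw$ by (3.4), which yields the first bound.

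For the second, write $w=w_1+\tau_k^{-1/2}V^{1/2}w_2$ with $\|w_1\|^2+\|w_2\|^2=|w|_k^2$. Since $\|E_k\|\le2$, the first bound and (3.1) give
$$\|E_kw\|\le2\|w_1\|+C_0\sqrt{\tau_{k-1}/\tau_k}\,\|w_2\|\le3|w|_k,$$
provided $2Q\ge C_0^2$.

*Part (ii): Stability and the residual bound.* We use induction on $k$. For $k=0$ we have $\theta=u$, $a=0$, and $b=0$, so all claims hold.

The controller $\mathcal C_{k+1}(\ell)$ consists of $\mathcal C_k(\ell/Q)$ and one outer loop. Let primes denote quantities at level $k+1$, so that $\nu'=\|u'\|+|w|_k$, and put $\beta=\ell\sigma$. In the rest of this proof, $C$ does not depend on $C_0,C_1,C_2,\gamma$, or $Q$. If $Q\ge4C_1/\gamma$, the induction hypothesis and (3.1) give
$$\|a\|+|b|_k\le4QC_1(\beta/Q)^2(\|u\|+\nu')\le\gamma\beta^2(\|u\|+\nu'). \tag{3.8}$$

The outer loop is $u=\phi_\ell(u-F)$, where $F=Ax+L_ka'$. By (3.4),
$$F=(A+L_kU_{k+1}^TK_k)(u+a)+(AU_k^T-L_kU_{k+1}^TE_k)(w-b)-L_ku'.$$
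Hence $D=F-u$ is a stable linear function of $(u,w,u')$. By (3.3), (3.7), and (3.8),
$$\|D\|\le C(1+\beta^2)(\gamma\|u\|+\nu').$$

The loop equation reads $u=-\phi_\ell D$. By (2.3), its gain in $u$ is at most $C\gamma\le1/2$ on the unit circle, and hence also outside the circle by the maximum principle. The new closed loop is therefore stable. Using $F=(1-\phi_\ell)D$ as well, we obtain
$$\|u\|\le C\min(1,\beta^{-1})\nu',\qquad \|F\|\le C\beta^2\nu'. \tag{3.9}$$

The two summands of $F=Ax+L_ka'$ are orthogonal, so $\|Ax\|$ and $\|a'\|$ are at most $\|F\|$. By (2.5), $b'=b+H^{-1}\hat H_kAx$. Now (3.3), (3.8), and (3.9) give $\|a'\|+|b'|_k\le C\beta^2\nu'$. This fixes $C_1$.

*Part (iii): The bound on $\theta$.* If $\beta\le1$, then (3.4) and (3.7)–(3.9) give $\|\theta\|\le C\nu'$. If $\beta>1$, then (3.9) gives $\nu\le(1+C/\beta)\nu'$.

Take $C\ge1$ and define $G(\beta)=C$ for $\beta\le1$ and $G(\beta)=(1+C/\beta)G(\beta/Q)$ for $\beta>1$. The two cases show that the bound $\|\theta\|\le G(\ell\sigma)\nu$ passes from level $k$ to level $k+1$. The numbers $Q^j/\beta$ that are less than one sum to at most $2$, so $G\le Ce^{2C}$. This fixes $C_0$.

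*Part (iv): The noise bound.* Let $\mathcal N_k(\ell)^2$ be the mean over the unit circle of the squared Frobenius norm of $\mathcal T(z)V^{1/2}$. It bounds the left side of (3.6).

Take $w=V^{1/2}\zeta$. The transfer matrix from $\zeta$ to $u$ has $d_k$ rows, and its norm is at most $C\sqrt{\tau_k}\min(1,\beta^{-1})$ by (3.9). Therefore
$$\mathcal N_{k+1}(\ell)\le\mathcal N_k(\ell/Q)+CC_0\sqrt{t_k/\ell}.$$
Since $t_{k-1}/(\ell/Q)=t_k/(2\ell)$, these terms form a geometric series, and (3.6) follows. *Q.E.D.*

## IV. Accuracy and Cost of the Jacobian Estimates

Call stage $k$ *successful* if it is accurate, uses at most $Cmt_k$ real measurements, and satisfies
$$d^\circ\le\#\{i:\lambda_i>\tau_k/4\}. \tag{4.1}$$

***Lemma 2:*** The constants $\gamma,Q,M,\delta$ can be chosen so that the following holds. Given any history in which stages $0,\dots,k-1$ are successful and $d_k\ge1$, stage $k$ is successful with probability at least $1-(t_k/n)^2$.

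*Proof:* We drop the subscript $k$ from $d,t,\tau,U,K,L$. Put $\gamma_1=\delta+Q^{-1/2}+M^{-1/2}$. Implied constants do not depend on $\gamma,Q,M,\delta$. We choose $\gamma$ first, and then the others so that $\gamma_1\le\gamma^2$, $6\delta C_0\le1$, and Lemma 1 applies.

*Part (i): One run.* By (2.1), the run obeys the linear system of Section III with $u_s=\Delta$ and $w_s=-\theta^*+f(\theta_s)+\xi_s$. By causality, we may set these inputs to zero for $s\ge t$. Write $\xi_s=V^{1/2}\zeta_s$. The run is then a function of the standard Gaussian vector $(\sqrt d\,\Delta,\zeta_0,\dots,\zeta_{t-1})$. Lipschitz constants below refer to this vector, with sequences given the $\ell^2$ norm over $0\le s<t$.

The command is $\sqrt\tau$-Lipschitz, and so is $\xi$ in the norm $|\cdot|_{k-1}$. By (2.2), (3.5), and Parseval's identity, the contribution of $f(\theta)$ to a change in $\theta$ is at most half of that change. It follows that $\theta$ is $C\sqrt\tau$-Lipschitz and $f(\theta)$ is $C\delta\sqrt\tau$-Lipschitz. The same absorption argument, with (3.6) for the noise, gives
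$$E\sum_{s<t}\|\theta_s\|^2\le Ct. \tag{4.2}$$

For large $Q$, the weights satisfy $\sum\omega_s^2=\kappa/t$ with $1\le\kappa\le2$. Their second difference, after extension by zero, has $\ell^2$ norm at most $Ct^{-5/2}$. Thus the weighted average $\bar f$ is $C\delta/\sqrt d$-Lipschitz. By (3.1), (3.5), and Parseval's identity, $\bar a$ and $\bar b$ (the latter in $|\cdot|_k$) have Lipschitz constants at most
$$CQ\,t_{k-1}^2\,t^{-5/2}\sqrt\tau\le C/(Q\sqrt d).$$
By the first bound in (3.7), $E_k\bar\xi$ is $C/\sqrt{Qd}$-Lipschitz.

Let $R=(I+\kappa U^TVU/\tau)^{-1}$, and note that $\|R^{1/2}U^Tw\|\le|w|_k$. Averaging (3.4) gives
$$\sqrt d\,R^{1/2}\bar x=\sqrt d\,R^{1/2}(\Delta+U^T\bar\xi)+r_1,\qquad \sqrt d\,\bar\theta=\sqrt d\,K\Delta+r_2, \tag{4.3}$$
where $r_1$ and $r_2$ are $C\gamma_1$-Lipschitz. Both have total variance at most $Cd$: for $r_1\in\mathbb R^d$ this follows from A.1, and for $r_2$ from (4.2). The leading term in the first equation is standard Gaussian, and its cross-covariance with $\sqrt d\,\Delta$ is $R^{1/2}$.

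*Part (ii): The regressions.* Write $\mathsf Y=HK\mathsf X$ and $\mathsf Z=R^{1/2}\mathsf X$. Differencing within pairs removes the means of $r_1$ and $r_2$. Apply A.2 to the Gaussian terms in (4.3), with $x=3d+2\log^+(n/t)$, and apply A.3 to the two remainders. Outside an event of probability $4e^{-x}$,
$$\mathsf Z\mathsf Z^T=I+O(\gamma_1),\qquad \mathsf D\mathsf Z^T=R^{1/2}+O(\gamma_1),\qquad \mathsf T\mathsf D^T=K+O(\gamma_1). \tag{4.4}$$

The square root of $\sum\|\theta_s\|^2$ over all $2m$ runs is $C\sqrt t$-Lipschitz and has mean at most $C\sqrt{mt}$. By A.1, the stage costs at most $Cmt$ real measurements outside a further event of probability $e^{-m}\le e^{-x}$. Since $5e^{-x}\le(t/n)^2$, it remains to show that (4.4) implies accuracy and (4.1).

The matrix $HK$ has full column rank and $\mathsf X$ has full row rank. Hence
$$\mathsf D\mathsf Y^+HK=\mathsf D\mathsf Z^+R^{1/2}=[R^{1/2}+O(\gamma_1)]R^{1/2},\qquad \hat R=R+O(\gamma_1).$$
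Since $\|(P\hat R)^+\|\le2$, we obtain $A=P+O(\gamma_1)$ and $\|AU^Tw\|\le3|w|_k$.

Next, $H^{-1}\hat H_kv=KR^{-1/2}v_1$, where $v_1=\mathsf Z\mathsf D^Tv$ has norm at most $2\|v\|$. Because $R^{-1}\preceq2U^T(I+V/\tau)U$, there is a $w$ with $U^Tw=R^{-1/2}v_1$ and $|w|_k\le\sqrt2\|v_1\|$. Then $H^{-1}\hat H_kv=w-E_kw$, and (3.7) gives the last bound in (3.3).

The count $d^\circ$ is at most the number of eigenvalues of $R$ below $2/3$. This is at most the number of eigenvalues of $U^TVU$ above $\tau/4$. Eigenvalue interlacing now gives (4.1).

*Part (iii): Alignment of the next level.* By (3.2),
$$K^TK=I+(K-U)^T(K-U)=I+O(\gamma^2).$$
Together with (4.4), this gives $U_{k+1}=KL+O(\gamma^2)$. Hence $LU_{k+1}^TK=LL^T+O(\gamma^2)$, which proves the first bound in (3.3).

Since $A=PA$ and $A+I-P=I+O(\gamma^2)$, the kernel of $A$ is the range of
$$\tilde L=(A+I-P)^{-1}L=L+O(\gamma^2).$$
By (2.5), the range of $\Pi_{k+1}$ lies in that of $HK$ and is annihilated by $B_k$. It therefore lies in the range of $HK\tilde L$. Finally,
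$$K_{k+1}=K\tilde L(U_{k+1}^TK\tilde L)^{-1}=U_{k+1}+O(\gamma^2)$$
satisfies (3.2) when $\gamma$ is small. *Q.E.D.*

From now on $\gamma,Q,M,\delta$ are fixed, and $C$ may depend on them.

***Lemma 3:*** Let $n\ge N$. There is a number $T\le C\sqrt{N\lambda_1+1}$ such that, with probability at least $1-2T^2/n^2$, the following holds. All stages are successful, the last has $t_k\le T$, and together they require at most $C\sqrt{nN}$ real measurements.

*Proof:* Suppose stages $0,\dots,k-1$ are successful and $d_k\ge1$. Consider an index $1\le j\le k$. If $d_j\le d_{j-1}/(4Q)$, then $d_jt_j\le d_{j-1}t_{j-1}/2$. Otherwise, $d_j$ equals the count $d^\circ$ of stage $j-1$. In that case (4.1) gives $\lambda_{d_j}>\tau_{j-1}/4$, and so $t_j\le Cd_j\lambda_{d_j}$.

The $t_j$ increase geometrically. Thus the indices of the second kind with $2^i\le d_j<2^{i+1}$ contribute at most $C4^i\lambda_{2^i}$ to $\sum_jd_jt_j$. Also $d_0t_0=2Qp$, and the indices of the first kind at most double the total. Therefore
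$$\sum_{j\le k}d_jt_j\le Cp+C\sum_{i:\,2^i\le p}4^i\lambda_{2^i}\le CN.$$

If $k\ge1$, stage $k-1$ had $d^\circ\ge1$, so $\tau_k\le C\lambda_1$. If $k=0$, then $\tau_k=2Q/p$. Since $N\le2p$ whenever $\lambda_1<1/p$, in either case
$$t_k^2=(d_kt_k)\tau_k\le C(N\lambda_1+1)=:T^2.$$
Hence a sequence of successful stages terminates. By Lemma 2, the probability of a first failure is at most $\sum_{t_k\le T}(t_k/n)^2\le2T^2/n^2$.

Finally, $t_j\log^+(n/t_j)\le\sqrt{nt_j}$ and $T\le CN$. The total cost is thus at most $C(N+\sqrt{nT})\le C\sqrt{nN}$. *Q.E.D.*

## V. Finite-Sample Efficiency of the Root Estimate

***Theorem 1 (Upper Bound):*** There are absolute constants $\delta,C>0$ with the following property. For each $0<\eta\le1$, the algorithm of Section II, with $\rho$ depending only on $\eta$, uses at most $n$ measurements, all in $\mathcal B$. Its only inputs are $p,r,n,\eta$. If C.1–C.3 hold and $n\ge C\eta^{-3}N$, then
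$$\big(E\|\hat\theta-\theta^*\|^2\big)^{1/2}\le(1+\eta)\sqrt{\frac{\operatorname{tr}V}{n}}+C\eta^{-3}\frac{\sqrt{N\lambda_1+r^2}}{n}. \tag{5.1}$$

*Proof:* Let $\rho$ be large and $n\ge C\rho^3N$. Condition on an identification history as in Lemma 3. Its last duration satisfies $t\le T\le CN$, so $J$ is defined. We first let the epochs run without regard to the budget.

*Part (i): One epoch.* At the final level, the matrix in (3.7) is the identity and $b=y=(I+\mathcal T)w$. Thus (3.5) and (3.7) give
$$\|\mathcal T(z)\|\le C_0,\qquad\|I+\mathcal T(z)\|\le C\min(1,\beta^2). \tag{5.2}$$

Consider an epoch with lag $\ell$, length $h=\rho^2\ell$, and initial error $v=\hat\theta^{(j)}-\theta^*$, where $\|v\|\le1$. Let $\tilde\theta_s=v+\theta_s$ be the error of the $s$th measurement point, and $f_s$ the value of $f$ there. The disturbance is $w_s=v+f_s+\xi_s$ for $0\le s<h$, so on this interval
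$$\tilde\theta=(I+\mathcal T)v+\mathcal Tf+\mathcal T\xi.$$
The transform of the indicator of the interval has modulus at most $2/\sigma$. By (5.2), the first term on the right therefore has squared $\ell^2$ norm at most $C\ell\|v\|^2$. Absorbing $\mathcal Tf$ as before gives
$$\sum_{s<h}\|\tilde\theta_s\|^2\le C(\ell\|v\|^2+W),\qquad W=\sum_{s<h}\|(\mathcal T\xi)_s\|^2. \tag{5.3}$$
By (3.6) and the equivalence of Gaussian moments, $(EW^4)^{1/4}\le Cht/\ell=C\rho^2t$.

Before projection, the new error is $-\bar\xi-\bar f+\bar y$. Since $\omega_s\le1/(h-\ell)$, we have $E\|\bar\xi\|^2\le\operatorname{tr}V/(h-\ell)$. Write $\bar y=\sum_s\Lambda_sw_s$. The transform of $\omega$ is at most $C(h\sigma)^{-1}\min(1,\beta^{-1})$ in modulus. By (5.2), the transform of $\Lambda$ then has norm at most $C(\ell/h)\min(\beta,\beta^{-2})$. Integration over the circle yields
$$\|\Lambda_s\|\le\frac Ch,\qquad \Big\|\sum_{s=0}^{h-1}\Lambda_s\Big\|\le\frac{C\ell}h,\qquad E\Big\|\sum_{s=0}^{h-1}\Lambda_s\xi_s\Big\|^2\le\frac{C\ell\operatorname{tr}V}{h^2}.$$

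By (2.2), the terms involving $f$ total at most $Ch^{-1}\sum\|\tilde\theta_s\|^2$, which is controlled by (5.3). Projection does not increase the error. So the root-mean-squared errors $\mathcal E_j$ of $\hat\theta^{(j)}$ satisfy
$$\mathcal E_{j+1}\le C\rho^{-2}\mathcal E_j+(1+C/\rho)\sqrt{\operatorname{tr}V/h_j}+Ct/\ell^{(j)}. \tag{5.4}$$

*Part (ii): All epochs.* The lengths and lags grow by the factor $\rho$, while (5.4) contracts by $C\rho^{-2}$. For large $\rho$, the initial error contributes at most $C\rho^{-J-2}\le Ct/\ell^{(J)}$. Summing the geometric series and using (2.6), we obtain
$$\mathcal E_{J+1}\le(1+C/\rho)\sqrt{\operatorname{tr}V/n}+C\rho^2T/n.$$

*Part (iii): The budget.* Identification costs at most $C\sqrt{nN}\le n/\rho$. By (2.6) and (5.3), the epochs cost at most
$$(1-3/\rho)n+Cn/\rho^2+C\textstyle\sum_jW_j.$$
For large $\rho$, the budget is thus exceeded only if $C\sum_jW_j>n/\rho$. Put $\alpha=\rho^3t/n$, so that $\alpha\le\rho^{-J}$. By Markov's inequality, this event has probability at most $C(J+1)^4\alpha^4\le C\alpha^2$.

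The error never exceeds $1$. Hence this event and the exceptional event of Lemma 3 together add at most $C\rho^3T/n$ to the root-mean-squared error. Taking $\rho=\lceil C/\eta\rceil$ proves (5.1). *Q.E.D.*

## VI. Lower Bound for Arbitrary Procedures

### A. The Posterior for an Orthogonal Jacobian

Let $O$ be Haar distributed on the orthogonal group $\mathrm O(d)$. Suppose we observe $dY_t=Ox_t\,dt+dB_t$, where $B$ is a standard Brownian motion and $x_t$ is bounded and predictable. The choice of $x_t$ may use randomness independent of $(O,B)$. Holding $x_t$ constant on unit intervals reproduces discrete measurements with $N(0,I)$ noise.

Because $\|Ox\|=\|x\|$, the posterior density of $O$ with respect to Haar measure is $e^{\langle S,O\rangle}/Z(S)$, where
$$S=S_t=\int_0^tdY\,x^T,\qquad Z(S)=\int e^{\langle S,O\rangle}dO.$$
We have $Z(S)=\zeta(SS^T)$ for an entire function $\zeta$ of a symmetric matrix, namely $\zeta(X)={}_0F_1(d/2;X/4)$ [14, Ch. 7]. Define
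$$F=2\nabla\zeta/\zeta,\qquad \mu=1-\operatorname{tr}F,\qquad \chi=E(\det O\mid S).$$
The posterior mean of $O$ is $FS$.

Choose input and output bases in which $S$ is diagonal, with entries $s_i\ge0$. By sign symmetry, $F$ is then diagonal, with entries $F_i$, and
$$m_i:=F_is_i=E(O_{ii}\mid S)=E(O_{ii}\tanh(s_iO_{ii})\mid S).$$
In particular,
$$0\le F_i\le\min(1,1/s_i). \tag{6.1}$$

The next two lemmas show that $\operatorname{tr}F$ is almost exactly $1$ when $S$ is not too large. This is related to the strong-coupling phase found by Brézin and Gross [4] for the unitary version of $Z$. Identity (6.2) below is a case of the formulas of Herz [11], and we include a short proof.

***Lemma 4:*** $|\chi(S)|\le|\det S|/d!$.

*Proof:* Let $Z_-(S)=\int\det O\,e^{\langle S,O\rangle}dO$. Let $\tilde O$ be the upper left $d\times d$ block of a Haar matrix in $\mathrm O(d+2)$, and put $\tilde Z(S)=Ee^{\langle S,\tilde O\rangle}$. We claim that
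$$Z_-(S)=\frac{\det S}{d!}\tilde Z(S). \tag{6.2}$$

Let $\Gamma$ be $d\times d$ with independent $N(0,\Omega)$ rows, where $\Omega\succ0$. Then $\Gamma=OW^{1/2}$, where $O$ is Haar and independent of the Wishart matrix $W=\Gamma^T\Gamma$. Exponential tilting and multilinearity of the determinant give
$$E[\det W^{1/2}\,Z_-(SW^{1/2})]=E[\det\Gamma\,e^{\langle S,\Gamma\rangle}]=\det(S\Omega)\,e^{\operatorname{tr}(S\Omega S^T)/2}.$$

The same polar decomposition with $d+2$ rows shows that the last exponential equals $E\tilde Z(S\tilde W^{1/2})$, where $\tilde W$ is Wishart with $d+2$ degrees of freedom. The law of $\tilde W$ has density $\det W/(d!\det\Omega)$ relative to that of $W$. Thus, for every $\Omega$,
$$E[\det W^{1/2}\,Z_-(SW^{1/2})]=\frac{\det S}{d!}E[\det W\,\tilde Z(SW^{1/2})].$$
By uniqueness of Laplace transforms and continuity, the integrands agree. Setting $W=I$ gives (6.2).

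Finally, $\tilde O$ has the same law as $O\tilde O$ with $O$ independent and Haar. Every contraction is a convex combination of orthogonal matrices, so Jensen's inequality gives $\tilde Z\le Z$. *Q.E.D.*

***Lemma 5:*** We have $0\le\mu\le|\chi|$. For each fixed unit vector $b$ and every sampling rule, $b^TFb+\mu$ is a bounded submartingale with initial value $1/d$.

*Proof: Part (i): The drift of $F$.* Let $\mathcal L_x\psi(S)$ be the Laplacian of $y\mapsto\psi(S+yx^T)$ at $y=0$. Then $\mathcal L_xZ=\|x\|^2Z$. In the observer's filtration,
$$dS=\big((\nabla\log Z)x\,dt+d\tilde B\big)x^T$$
for a Brownian motion $\tilde B$. By Itô's formula, $\psi/Z$ has drift $(\mathcal L_x\psi-\|x\|^2\psi)/(2Z)$.

If $\psi$ is a function of $X=SS^T$ and $u=Sx$, the chain rule gives
$$\mathcal L_x\psi=\mathcal D_u\psi+2\|x\|^2\operatorname{tr}\nabla\psi.$$
Here $\mathcal D_u$ is the sum of the second derivatives in the directions $\mathbf e_iu^T+u\mathbf e_i^T$, where the $\mathbf e_i$ are the coordinate vectors. Taking $\psi=\zeta$ yields
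$$\mathcal D_u\zeta=\|x\|^2(\zeta-2\operatorname{tr}\nabla\zeta)=\|x\|^2\mu\zeta. \tag{6.3}$$
If $S$ is singular, a nonzero $x$ in its kernel has $u=0$, so $\mu=0$. In particular, $F(0)=I/d$ by symmetry.

If $S$ is nonsingular, then $\|x\|^2=u^TX^{-1}u$, and (6.3) is an identity in $X\succ0$ and $u\in\mathbb R^d$. Differentiate it in the direction $bb^T$ with $u$ fixed. Since $\mathcal D_u$ has constant coefficients, $\psi=b^T(\nabla\zeta)b$ satisfies
$$\mathcal L_x\psi-\|x\|^2\psi=-(b^TX^{-1}u)^2\mu\zeta.$$
So the drift of $F$, which is continuous in $(S,x)$, is
$$\Xi=-\mu\,(S^{-T}x)(S^{-T}x)^T\qquad\text{when }\det S\ne0. \tag{6.4}$$

*Part (ii): The bounds on $\mu$.* Start from any nonsingular $S_0$, draw $O$ from the corresponding posterior, and sample the coordinate directions cyclically forever. Then $S_t/t\to O/d$ almost surely. Let $\mathcal A$ be the event that $S_t$ never becomes singular.

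By (6.1) and (6.4), the process $\mu(S_t)\exp(-\int_0^t\|S^{-T}x\|^2)$ is a bounded martingale until $S_t$ becomes singular. Its terminal value is $0$ off $\mathcal A$. On $\mathcal A$ the terminal value lies in $[0,1]$, because $\mu\to1$ by (6.1). Hence $0\le\mu(S_0)\le P(\mathcal A)$.

The bounded martingale $\chi(S_t)$ vanishes at singular matrices. On $\mathcal A$ it converges to $\det O=\operatorname{sign}\det S_0$. Optional stopping gives $P(\mathcal A)=|\chi(S_0)|$. The bounds on $\mu$ follow.

By (6.4) and continuity, we now have $\Xi\preceq0$ everywhere. The drift of $b^TFb+\mu$ is therefore $b^T\Xi b-\operatorname{tr}\Xi\ge0$. *Q.E.D.*

***Lemma 6:*** If $d\ge12$ and $\sum_js_j\le d^2/100$, then for every $i$,
$$F_i\le\frac1{4d}+\frac{120}d(1-m_i^2).$$

*Proof:* Expectations here are under the posterior. Integration by parts along rotations of columns $i$ and $j$ gives
$$m_i=s_iEO_{ij}^2-s_jE(O_{ij}O_{ji}).$$
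The posterior is invariant under transposition, so $m_i\le(s_i+s_j)EO_{ij}^2$. Summing over $j\ne i$ and using convexity,
$$1-m_i^2\ge\sum_{j\ne i}EO_{ij}^2\ge\frac{(d-1)m_i}{s_i+d/50}. \tag{6.5}$$

If $s_i\ge4d$, the lemma follows from (6.1). Otherwise (6.5) gives $1-m_i^2\ge m_i/5$, and hence $1-m_i^2\ge1/10$. It then suffices to prove $F_i\le12/d$. For $s_i>d/25$, this also follows from (6.5).

Suppose $s_i\le d/25$. Condition on all columns $j$ of $O$ with $s_j>d/25$. There remain $q\ge3d/4\ge9$ columns. In an orthonormal basis of their span, they form a matrix $O'\in\mathrm O(q)$ with density proportional to $e^{\langle S',O'\rangle}$. Here $\|S'\|\le d/25\le q/16$, and the column of $S'$ indexed by $i$ has norm at most $s_i$. The entry $O_{ii}$ is a $1$-Lipschitz linear function of $O'$.

Replace $s_i$ by a variable $s$ with $|s|\le s_i$, and let $\varphi(s)$ be the logarithm of the integral of $e^{\langle S',O'\rangle}$ over $\mathrm{SO}(q)$. Then $|\varphi'|\le1$, and $\varphi''\le8/q$ by A.4. Changing the sign of column $i$ shows that the corresponding logarithm for the other component of $\mathrm O(q)$ is $\varphi(-s)$. The conditional mean of $O_{ii}$ is therefore
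$$\frac{\varphi'(s_i)-\varphi'(-s_i)}2+\chi(S')\,\frac{\varphi'(s_i)+\varphi'(-s_i)}2.$$
By Lemma 4 in dimension $q$, this is at most
$$\frac{8s_i}q+\frac{s_i(q/16)^{q-1}}{q!}\le\frac{9s_i}q.$$
Thus $F_i\le12/d$, with the case $s_i=0$ following by continuity. *Q.E.D.*

***Lemma 7:*** There is an absolute $c_0>0$ such that the following holds for all $d$, every unit vector $b$, and every sampling rule. If $E\int_0^n\|x_t\|^2dt\le c_0d^2$, then every estimate of $O^Tb$ at time $n$ has mean-squared error at least $c_0$.

*Proof:* Let $b_i$ be the coordinates of $b$ in the left singular basis of $S_t$. The posterior variance of $O^Tb$ is
$$\mathcal V_t=\sum_ib_i^2(1-m_i^2)\in[0,1].$$
We must bound $E\mathcal V_n$ from below.

Write $S_t=O\int xx^Tdt+\int dB\,x^T$. The sum of the singular values of the first term is $\int\|x\|^2dt$. That of the second is at most $\sqrt d$ times its Frobenius norm. Doob's inequality therefore gives
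$$E\sup_{t\le n}\sum_js_j(t)\le(c_0+2\sqrt{c_0})d^2. \tag{6.6}$$
If $d<12$, then $m_i^2\le s_i$ and (6.6) give $E\mathcal V_n\ge1/2$ for small $c_0$.

Let $d\ge12$. Let $t^*$ be the first time that $\sum_js_j=d^2/100$, or $n$ if that is earlier. By Lemmas 4 and 5 and the arithmetic–geometric mean inequality, at time $t^*$
$$\mu\le\frac{(d/100)^d}{d!}\le\frac1{2d}.$$
Optional stopping in Lemma 5, followed by Lemma 6, gives
$$\frac1d\le\frac1{2d}+\frac1{4d}+\frac{120}dE\mathcal V_{t^*}.$$
Hence $E\mathcal V_n\ge1/480-P(t^*<n)$. By (6.6), the last probability is at most $100(c_0+2\sqrt{c_0})$. A small $c_0$ completes the proof. *Q.E.D.*

### B. General Covariance Matrices

Let $\mathcal P(V)$ be the set of problems $(g,\Sigma)$ that satisfy C.1–C.3 and have $H^{-1}\Sigma H^{-T}=V$.

***Theorem 2 (Lower Bound):*** There is an absolute $c>0$ such that the following holds for every $V\succeq0$ and every procedure with $n\ge1$ measurements, even one that knows $V$. The supremum of $E\|\hat\theta-\theta^*\|^2$ over the affine problems in $\mathcal P(V)$ is at least $cr^2$ when $n\le cN$. For every $n$, it is at least
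$$\frac{\operatorname{tr}V}{n+4\pi^2\operatorname{tr}V/r^2}.$$

*Proof:* Take $V$ diagonal, without loss of generality. If $n\le cN$, then either $n\le2c\sum i\lambda_i$ or $n\le2cp$. We treat these cases in turn.

*Part (i): The term $\sum i\lambda_i$.* For $k\in\mathbb Z$, group together the coordinates with $2^{k-1}<\lambda_i\le2^k$. Let $p_k$ be their number and $V_k$ the corresponding block of $V$. Put $a_k=p_k^22^k$ and $a=\sum_ka_k$. Then
$$\sum_ii\lambda_i\le\sum_{i,j}\min(\lambda_i,\lambda_j)\le\sum_{k,l}2^{-|k-l|/2}\sqrt{a_ka_l}\le6a.$$

On each nonempty block, take identity noise covariance and
$$g_k(\theta)=O_kV_k^{-1/2}\theta_{(k)}-\tfrac12\sqrt{a_k/(2^ka)}\;b_k.$$
Here $\theta_{(k)}$ is the block of $\theta$, the $O_k$ are independent Haar matrices, and the $b_k$ are fixed unit vectors. On coordinates with $\lambda_i=0$, take $g_i(\theta)=\theta_i$ with no noise. Every such problem has $\|\theta^*\|\le1/2$ and belongs to $\mathcal P(V)$.

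Block $k$ is the model of Section VI-A with $x=V_k^{-1/2}\theta_{(k)}$. The matrices and noises of the other blocks act as independent auxiliary randomness. Let $n_k$ be the expected sum of $\|x\|^2$ in block $k$. Since all measurement points lie in the unit ball, $\sum_k2^kn_k\le2n$.

Suppose $n\le c_0a/4$. The blocks with $n_k>c_0p_k^2$ then have $\sum a_k\le a/2$. By Lemma 7, each remaining block contributes at least $c_0a_k/(8a)$ to the Bayes risk. The Bayes risk is thus at least $c_0/16$.

*Part (ii): The term $p$.* This is the argument of [7]. Take $g(\theta)=O\theta-b/2$ and $\Sigma=OVO^T$, with $O$ Haar and $b$ a fixed unit vector. The measurements are $O(\theta_s+\xi_s)-b/2$, with the $\xi_s$ independent of $O$. Reveal the $\xi_s$, so that each measurement is an exact product with $O$.

Given the products so far, $O$ is Haar distributed between the orthogonal complements of the input and output spans. By supplying additional products, we may assume that each input is independent of the earlier ones in the linear sense. The output span after $n\le p/2$ steps is then a uniformly distributed $n$-dimensional subspace. The posterior mean of $O^Tb$ has the same length as the projection of $b$ on this subspace. So the Bayes risk is at least $(1-n/p)/4\ge1/8$.

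*Part (iii): The bound for every $n$.* Take $H=I$ and $\Sigma=V$. The data are then equivalent to $n$ independent $N(\theta^*,V)$ vectors. Apply A.5 to each coordinate with $\lambda_i>0$, using independent priors of half-width $\frac12\sqrt{\lambda_i/\operatorname{tr}V}$, and sum over $i$. *Q.E.D.*

## VII. Sample Complexity and Comparison With Fixed Perturbations

Let $\mathcal R_n(V)$ be the minimax mean-squared error over $\mathcal P(V)$ with $n$ measurements.

***Corollary:*** Suppose $\operatorname{tr}V\ge r^2/p$. Then $\mathcal R_n(V)\ge cr^2$ for $n\le cN$, while
$$\Big|\frac{n\,\mathcal R_n(V)}{\operatorname{tr}V}-1\Big|\le C\Big(\frac Nn\Big)^{1/8}\qquad\text{for }n\ge CN.$$
For $0<\varepsilon\le cr$, the least $n$ with $\mathcal R_n(V)\le\varepsilon^2$ lies between two absolute multiples of (1.2).

*Proof:* The hypothesis gives $N\lambda_1+r^2\le2N\operatorname{tr}V$. Apply Theorem 1 with $\eta=(N/n)^{1/8}$, and apply Theorem 2 using $\operatorname{tr}V/r^2\le N$. This proves the first two assertions and the upper bound in the third. Finally, if $\mathcal R_n(V)\le\varepsilon^2$, Theorem 2 forces both $n>cN$ and $n+4\pi^2N\ge\operatorname{tr}V/\varepsilon^2$. *Q.E.D.*

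The choice of $\eta$ in this proof uses $N$ only to display a rate. For any fixed $\eta$, the algorithm comes within a factor $1+2\eta$ of the efficient root-mean-squared error once $n\ge C\eta^{-8}N$, without knowing $N$.

The factor $1+o(1)$ can also be attained without knowing $N$, because $\rho$ is not needed until identification has ended. Let $n_0$ be the number of real measurements used in identification, and take $\rho=\lceil(n/n_0)^{1/16}\rceil$. In Lemma 3, each stage has $d_kt_k\le n_0\le C\sqrt{nN}$. Hence $\rho\to\infty$ as $n/N\to\infty$, and eventually $n_0\le n/\rho$ and $\rho^3t\le n'$. Also $t^2\le n_0\tau_k\le Cn_0\operatorname{tr}V$. The proof of Theorem 1 is conditional on the identification history, so it applies with $t$ in place of $T$. Its remainder $C\rho^3t/n$ is $o(\sqrt{\operatorname{tr}V/n})$, uniformly, as is the contribution $CT/n$ of the exceptional event in Lemma 3.

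Table I shows how the cost depends on the spectrum. With equal eigenvalues $\lambda\ge r^2/p$, the minimax mean-squared error falls from order $r^2$ to order $r^2/p$ while $n$ grows by only a constant factor. With rapidly decaying eigenvalues, the noise term is no larger in order than it would be with a known Jacobian.

TABLE I
ORDERS OF THE NOISE TERMS FOR $r=1$ AND $p\ge2$

| Eigenvalues | Known Jacobian: $\operatorname{tr}V$ | Unknown Jacobian: $\sum i\lambda_i$ |
|---|---|---|
| $\lambda_i=\lambda$ | $p\lambda$ | $p^2\lambda$ |
| $\lambda_i=\lambda/i$ | $\lambda\log p$ | $p\lambda$ |
| $\lambda_i=\lambda/i^2$ | $\lambda$ | $\lambda\log p$ |
| $\lambda_i=\lambda/i^3$ | $\lambda$ | $\lambda$ |

Feedback into the Jacobian estimate alone does not achieve these orders. Let $g$ be affine and $V=\lambda\mathbf e_1\mathbf e_1^T$. Consider the estimate $\bar H$ of [18] after $k$ iterations, with Bernoulli $\pm1$ perturbations, deterministic perturbation sizes $c_j$, and deterministic weights $\omega_j$ summing to one. Grant it the ideal feedback term, computed from the true $H$.

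Keeping both measurement points in $\mathcal B$ requires $c_j^2\le r^2/p$. The matrix $H^{-1}\bar H-I$ has a single nonzero row, whose diagonal entry is centered Gaussian with variance
$$\lambda\sum_j\frac{\omega_j^2}{2c_j^2}\ge\frac{p\lambda}{2kr^2}.$$
Thus $\det\bar H$ has the wrong sign with probability above $0.15$ as long as $k\le p\lambda/(2r^2)$. In contrast, $N=p+\lambda/r^2$. For $\lambda\ge pr^2$, feeding earlier estimates back into the measurement points saves a factor of order $p$.

## VIII. Conclusions

Under C.1–C.3, the cost of an unknown Jacobian is of the order of $p+r^{-2}\sum_ii\lambda_i$ measurements. Below this order, no procedure reduces the worst-case error by more than a constant factor. Well above it, and provided $\operatorname{tr}V\ge r^2/p$, nested feedback with weighted averaging is nearly as accurate as any method that knows the Jacobian.

The results are local and assume Gaussian noise with constant covariance. The lower bound uses nonsymmetric Jacobians, so it does not apply when $g$ is known to be a gradient or to be monotone. The constants and the powers of $\eta$ have not been optimized, and no claim is made about numerical performance at moderate sample sizes.

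## Appendix

This appendix states the standard results used above.

**A.1 (Gaussian concentration [2], [19]):** If $\psi$ is a real $\alpha$-Lipschitz function of a standard Gaussian vector, then $\operatorname{var}\psi\le\alpha^2$ and $P(\psi>E\psi+\alpha\sqrt{2x})\le e^{-x}$.

**A.2 (Sample covariance [19]):** Let $\hat\Gamma$ be the second-moment matrix of $m$ independent $N(0,\Gamma)$ vectors in $\mathbb R^q$. If $m\ge q+x$, then $\|\hat\Gamma-\Gamma\|\le C\|\Gamma\|\sqrt{(q+x)/m}$ with probability at least $1-2e^{-x}$.

**A.3 (Lipschitz columns):** Let $\psi$ be a mean-zero, vector-valued, $\alpha$-Lipschitz function of a standard Gaussian vector, with $E\|\psi\|^2\le s^2$. A matrix whose $m$ columns are independent copies of $\psi$ has norm at most $2(s+\alpha\sqrt{6m})$ with probability at least $1-e^{-m}$.

To see this, note that for a unit vector $v\in\mathbb R^m$, the function $\|\sum_iv_i\psi_i\|$ is $\alpha$-Lipschitz and has mean at most $s$. Apply A.1 with $x=3m$ on a $1/2$-net of the sphere having at most $5^m$ points.

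**A.4 (Bakry–Émery criterion [2]):** On a compact connected Riemannian manifold, a density proportional to $e^{-\Phi}$ with $\operatorname{Ric}+\operatorname{Hess}\Phi\succeq\kappa>0$ satisfies $\operatorname{var}\psi\le\kappa^{-1}E\|\nabla\psi\|^2$.

In the Frobenius metric, $\mathrm{SO}(q)$ has Ricci curvature $(q-2)/4$ [1, App. F]. The Hessian of $O\mapsto\langle S,O\rangle$ has norm at most $\|S\|$. Hence, for $q\ge8$ and $\|S\|\le q/16$, every $1$-Lipschitz function has variance at most $8/q$ under the density proportional to $e^{\langle S,O\rangle}$.

**A.5 (van Trees inequality [9]):** For $n$ independent $N(\vartheta,\lambda)$ observations, the prior on $[-a,a]$ with density $a^{-1}\cos^2(\pi\vartheta/(2a))$ has Bayes mean-squared error at least $(n/\lambda+\pi^2/a^2)^{-1}$.
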